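# Combining Combination Properties across Sorts: Busy Beavers from Finitely Many Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toledo, Zohar and Barrett separated the finite model property from finite witnessability by writing the Busy Beaver function into infinitely many axioms. We show that finitely many equations suffice, as long as finiteness is not required of all sorts at once. Over any finite set of at least two sorts, we construct a finite equational theory that is smooth, convex, and stably finite with respect to every proper subset of the sorts, yet has no witness with respect to any sort. Its quantifier-free satisfiability problem is in NP. More generally, for finitely many sorts and countable signatures, we determine which patterns of seven combination properties one theory can display on all sets of sorts simultaneously. Six laws describe the patterns of arbitrary theories, two more describe those of finitely axiomatized theories, and requiring equations adds only convexity.

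## 1 Introduction

Polite combination [15, 9] asks one of the combined theories for a *witness*, an algorithm that in effect names all the elements of a finite model of a given formula. One might hope that the existence of finite models already yields such an algorithm. Toledo, Zohar and Barrett [21] showed that it does not. The finite models of their counterexamples grow like the Busy Beaver function, because the values of that function are written into an infinite list of axioms. This invites a question: **can a theory with finitely many axioms be a Busy Beaver?**

The answer depends on the sorts. If a finitely axiomatized theory has the finite model property with respect to all of its sorts, then a search through proofs and finite structures produces a witness. But combination methods need their hypotheses only for the shared sorts, such as the element sort of a theory of lists.

We show that the full set of sorts is the only obstruction. For any finite set of at least two sorts, there is a finite equational theory that is stably finite with respect to *every* proper subset and has a witness with respect to *none*. No particular sort has to be infinite: the computation that forces large models can take place in whichever sort is left over. The smallest models can exceed any prescribed function computable from the halting problem, and this is optimal.

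The example is a case of a general theorem. The shared sorts change with the partner theory, so we study the *profile* of a theory, which records its properties with respect to every set of sorts. For the seven properties of [21] and finitely many sorts, we characterize the profiles of arbitrary theories, of finitely axiomatized theories, and of equational theories. Stable infiniteness is determined by single sorts, and convexity by pairs of sorts. Each of the other five properties can hold on an arbitrary downward closed family of sets. This bears on both directions proposed at the end of [21], finite axiomatizability and proper subsets of sorts.

The closest earlier work is the series of tables begun in [20, 21], extended in [19], and completed in [13, 11]. These tables treat one set of sorts at a time and allow arbitrary axioms. An example for a proper subset appears in [19, Example 1], again with a non-computable function in its axioms. The more recent classifications [12, 18] are one-sorted.

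Several of our ingredients are known. Auxiliary symbols that simulate computations are the classical route to finite axiomatizations [7, 2]. The additional difficulty here is that formulas may mention those symbols, and we must retain decidability and control the size of every sort. Machines are encoded in decidable theories in [3], and nullary predicates that impose cardinality constraints are used in [17, 12]. To pass from conditional equations to equations, we use an encoding of Claessen and Smallbone [6].

**Outline:** Section 2 fixes terminology. Section 3 states the laws that profiles obey. Section 4 states that there are no others and describes the theories that show it. Section 5 concludes. Proofs are in the appendix.

## 2 Preliminary Notions

### 2.1 Many-sorted Logic

Fix a finite non-empty set $N$ of sorts. The letters $R,S$ denote non-empty subsets of $N$. Signatures are countable and effectively presented, constants and nullary predicates are allowed, and domains are non-empty.

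*Formulas* are quantifier-free, while axioms may be arbitrary sentences. A *model of $\varphi$* in a theory $\mathcal T$ is a $\mathcal T$-interpretation satisfying $\varphi$. We call $\mathcal T$ *decidable* if satisfiability of formulas in $\mathcal T$ is decidable. For a variable-free formula $\theta$, the theory $\mathcal T+\theta$ has $\theta$ as an extra axiom. *Pure logic* is the theory without axioms.

A *Horn clause* is a universally closed implication whose body is a conjunction of atoms and whose head is an atom or $\bot$. An *equational* theory has no predicates besides equality, and its axioms are universally closed equations.

The *$S$-size* of an interpretation $\mathcal A$ is the vector of cardinals $(|\sigma^{\mathcal A}|)_{\sigma\in S}$. Vectors are ordered componentwise, and ${\uparrow}M$ is the upward closure of $M$. The *spectrum* $\mathrm{Spec}^S_{\mathcal T}(\varphi)$ consists of the $S$-sizes of the models of $\varphi$. We omit $S$ when it is the set of all sorts.

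An *approximation* of $g:\mathbb N\to\mathbb N$ is a total computable function $\gamma$ with $\gamma(n,0)=0$ and $\gamma(n,k)=g(n)$ for all large $k$. A function has an approximation iff it is computable from the halting problem [16]. The Busy Beaver function $\varsigma$ has one, and it has no computable upper bound [14].

### 2.2 Theory Combination Properties

With respect to $S$, a theory $\mathcal T$:

- is *stably infinite* (**SI**) if each satisfiable formula has a model in which all sorts of $S$ are infinite;
- has the *finite model property* (**FM**) if each satisfiable formula has a model in which all sorts of $S$ are finite;
- is *smooth* (**SM**) if every $\mathrm{Spec}^S_{\mathcal T}(\varphi)$ is upward closed;
- is *stably finite* (**SF**) if each vector of each $\mathrm{Spec}^S_{\mathcal T}(\varphi)$ lies above a finite vector of that spectrum;
- is *convex* (**CV**) if a conjunction of literals that entails a disjunction of equalities between variables of sorts in $S$ always entails one of them.

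A *witness* is a computable map $\mathit{wit}$ on formulas such that:

1. $\varphi$ is $\mathcal T$-equivalent to $\exists\bar w.\,\mathit{wit}(\varphi)$, where $\bar w$ lists the new variables;
2. if $\mathit{wit}(\varphi)$ is satisfiable, it has a model in which its variables name every element of every sort in $S$.

The witness is *strong* if condition 2 also holds for $\mathit{wit}(\varphi)\wedge\delta$ for every *arrangement* $\delta$. An arrangement is a complete description of the equalities and disequalities among finitely many variables of sorts in $S$. The theory is *(strongly) finitely witnessable*, written **FW** (**SW**), if it has a (strong) witness.

Two theories over $N$ are *spectrally equivalent* if there are computable translations of formulas, in both directions, that preserve spectra.

## 3 Relationships between properties and sets of sorts

We write $X(S)$ for the statement that property $X$ holds with respect to $S$.

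**Definition 1.** The *profile* of a theory over $N$ is the set of statements $X(S)$ that are true of it, where $X$ ranges over the seven properties above.

### 3.1 General Theories

**Theorem 1.** *Every profile obeys the following laws.*

- **(L1)** *$X(S)$ implies $X(R)$ for $R\subseteq S$.*
- **(L2)** *With respect to any $S$: SM implies SI; SW implies FW and SF; each of FW and SF implies FM.*
- **(L3)** *$\mathrm{FM}(\{\sigma\})$ implies $\mathrm{SF}(\{\sigma\})$.*
- **(L4)** *$\mathrm{SI}(S)$ and $\mathrm{SW}(S)$ together imply $\mathrm{SM}(S)$.*
- **(L5)** *If $\mathrm{SI}(\{\sigma\})$ for all $\sigma\in S$, then $\mathrm{SI}(S)$.*
- **(L6)** *If $\mathrm{CV}(\{\sigma,\tau\})$ for all $\sigma,\tau\in S$, possibly equal, then $\mathrm{CV}(S)$.*

Law (L1) is immediate. The parts of (L2) and (L3) that are not immediate are Theorems 2–4 of [21], and (L4) is Theorem 2 of [13]. The last two laws are elementary, but a table for a single set of sorts cannot express them.

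### 3.2 Finitely Axiomatized Theories

**Theorem 2.** *The profile of a finitely axiomatized theory also obeys the following laws.*

- **(F1)** *$\mathrm{FM}(N)$ implies $\mathrm{FW}(N)$.*
- **(F2)** *$\mathrm{SF}(N)$ and $\mathrm{SM}(S)$ together imply $\mathrm{SW}(S)$.*

Both proofs adapt McKinsey's simultaneous search for proofs and finite models [10]. The second also uses Dickson's lemma, as [21] does for empty signatures.

## 4 A taxonomy of profiles

### 4.1 The Classification

**Theorem 3.** *Let $\Pi$ be a set of statements $X(S)$ over the finite set of sorts $N$.*

1. *$\Pi$ is the profile of a theory iff it obeys (L1)–(L6). The theory can then be chosen decidable, with a computable set of universal axioms over a possibly infinite signature.*
2. *$\Pi$ is the profile of a finitely axiomatized theory iff it obeys (L1)–(L6), (F1) and (F2). The theory can then be chosen with a finite signature, finitely many universal axioms, and quantifier-free satisfiability in NP.*
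3. *In both cases, the theory can in addition be chosen equational iff $\mathrm{CV}(N)\in\Pi$.*

The next theorem answers the question of the introduction.

**Theorem 4.** *Let $|N|\ge2$, and let $g$ be computable from the halting problem. There is a theory over $N$, axiomatized by finitely many equations, such that:*

1. *its quantifier-free satisfiability problem is in NP;*
2. *it is convex and smooth with respect to $N$, and stably finite with respect to every $S\ne N$;*
3. *it is not finitely witnessable with respect to any $S$;*
4. *for every sort $\sigma$ and every $n$, some satisfiable formula with $O(n)$ symbols has only models with at least $g(n)$ elements of sort $\sigma$.*

*Conversely, in a computably axiomatized theory with $\mathrm{FM}(S)$, a bound on the $S$-size of some model of a satisfiable formula can be computed from the halting problem.*

So $\varsigma(n)$ and $\varsigma(\varsigma(n))$ are both attainable, and the class of growth rates cannot be enlarged. By (F1), the restriction $S\neq N$ cannot be removed either.

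**Corollary 1.** *Let $X$ be one of SM, FW, SW, FM, SF, and let $\mathcal F$ be a family of non-empty subsets of $N$ closed under non-empty subsets. Some finite equational theory has $X$ with respect to exactly the members of $\mathcal F$.*

**Corollary 2.** *Let $|S|\ge2$, and consider the 34 lines of [21, Table 2] other than the two unicorn lines. If $S\ne N$, each is exhibited with respect to $S$ by a finitely axiomatized theory. If $S=N$, the exceptions are exactly lines 3, 5, 7, 8, 10, 11, 19, 20, 22, 23, 31, 32, 34 and 35.*

The examples are built from Horn theories over auxiliary sorts $W$ and $E$. Operators then move these theories to the sorts of $N$ and merge them into one set of equations.

For the rest of the paper, fix a function $g\ge\varsigma$ with an approximation $\beta$. For Theorem 3, $g=\varsigma$ will do. Let $\eta(n,k)$ be $3$ if the $n$-th Turing machine halts in fewer than $k$ steps, and $0$ otherwise.

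### 4.2 New Theories: The Simple Cases

The following theories have the single sort $W$.

The theory $\mathcal T_{\rm ord}$ has only infinite models. Its axioms are
$$x<s(x),\qquad x<y\wedge y<z\to x<z,\qquad x<x\to\bot .$$

The finite models of $\mathcal T_{\rm par}$ have even size. Its axioms are
$$\iota(\iota(x))=x,\qquad \iota(x)=x\to\bot.$$

For $\gamma\in\{\beta,\eta\}$, the theory $\mathcal T^\gamma_{\rm cnt}$ has nullary predicates $P_n$, constants $b,b'$, and constants $a_{n,k,i}$ for $i<\gamma(n,k)$. Its axioms are $b=b'\to\bot$ and
$$P_n\wedge a_{n,k,i}=a_{n,k,j}\to\bot\qquad(i<j<\gamma(n,k)).$$
These two theories have infinitely many axioms, and we use them only where a finite axiomatization is not required.

### 4.3 New Theories: The Busy Beaver

Consider programs with finitely many states and registers $\bar r$. Each state carries an instruction $r_i:=r_j$, an instruction $r_i:=s(r_j)$, or a branch on whether $r_i=r_j$. Over $\mathbb N$, with one register holding $0$, such programs compute every computable function [8].

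For an approximation $\gamma$, fix a program with registers $z$ (zero), $u$ (input), $v$ (stage), $o$ (output), and some work registers. Starting in state $q_0$, it repeats these steps.

1. Set a work register to $z$ and increment it until it equals $u$. Then do the same for $v$.
2. Set $o$ and all work registers to $z$. Compute $\gamma(u,v)$ and $\gamma(u,v+1)$, leaving the latter in $o$.
3. If the two values differ, pass once through a special state $\mathit{mark}$.
4. Set $v:=s(v)$.

The registers $z,u$ are never written, and $v$ is written only in step 4. Step 1 has no effect over $\mathbb N$. It is there because a formula may start the program on arbitrary elements.

The theory $\mathcal T^\gamma_{\rm run}$ extends $\mathcal T_{\rm ord}$ by a predicate $C_q(t,\bar r)$ for each state $q$. We call $t$ the *clock*. An assignment that leads from $q$ to $q'$ and changes $\bar r$ to $\bar r'$ contributes the axiom
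$$C_q(t,\bar r)\to C_{q'}(s(t),\bar r').$$
A branch that leads to $q'$ if $r_i=r_j$, and to $q''$ otherwise, contributes
$$\begin{aligned}
C_q(t,\bar r)\wedge r_i=r_j&\to C_{q'}(s(t),\bar r),\\
C_q(t,\bar r)\wedge r_i<r_j&\to C_{q''}(s(t),\bar r),\\
C_q(t,\bar r)\wedge r_j<r_i&\to C_{q''}(s(t),\bar r).
\end{aligned}$$
The formula $\mathit{start}_n$ is $\bigwedge_{i<n}x_{i+1}=s(x_i)\wedge C_{q_0}(x_0,\bar r)$, where $\bar r$ has $x_n$ in the input position and $x_0$ elsewhere.

We use two extensions. The theory $\mathcal T_{\rm halt}$ adds $C_{\mathit{mark}}(t,\bar r)\to\bot$ to $\mathcal T^\eta_{\rm run}$. The theory $\mathcal T_{\rm bb}$ adds to $\mathcal T^\beta_{\rm run}$ a sort $E$, a function $e:W\times W\to E$, and the axiom
$$C_{\mathit{mark}}(t,\bar r)\wedge x<y\wedge y<o\wedge e(t,x)=e(t,y)\to\bot,\tag{1}$$
where $o$ is the output variable of $\bar r$.

**Proposition 1.**

1. *In $\mathcal T_{\rm halt}$, the formula $\mathit{start}_n$ is satisfiable iff the $n$-th machine does not halt.*
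2. *In $\mathcal T_{\rm bb}$, the formula $\mathit{start}_n$ is satisfiable and forces $|E|\ge g(n)$.*
3. *Satisfiability in $\mathcal T_{\rm bb}$ is in NP, and every satisfiable formula has a model with $E$ finite.*

Decidability comes from the clock. A formula mentions only finitely many moments, and at later moments axiom (1) concerns values of $e$ that the formula leaves open. The rest of the computation can therefore enlarge $E$, but it cannot contradict the formula.

### 4.4 Theory Operators

**Guarding.** Let $\mathcal U$ be a finite Horn theory with the single sort $W$. The theory $\mathcal U^{?}$ has sorts $W$ and $E$. For each clause $\chi$ of $\mathcal U$, with variables $\bar x$, we take new $E$-valued functions $h_\chi,h'_\chi$ and add $h_\chi(\bar x)=h'_\chi(\bar x)$ to the body of $\chi$. If $|E|=1$, all clauses remain in force. If $|E|\geq 2$, each instance can be switched off separately.

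**Packing.** Write $\langle S\rangle$ for the product of the sorts in $S$. A variable of sort $\langle S\rangle$ is a tuple of variables, a function into $\langle S\rangle$ is a tuple of functions, and equality is componentwise. For non-empty $A,B\subseteq N$, the theory $\mathcal U[A,B]$ over $N$ results from reading $W$ as $\langle A\rangle$ and $E$ as $\langle B\rangle$. If $\mathcal U$ has no sort $E$, we write $\mathcal U[A]$. Horn theories remain Horn once conjunctions in heads are split.

These two operators give the *blocks* of Table 1.

| Block | Definition | Condition | Fails on every $R\supseteq S$ | Also fails on $N$ |
|---|---|---|---|---|
| $\mathsf{Inf}_S$ | $\mathcal T_{\rm ord}[S]$ | | FM, SF, FW, SW | |
| $\mathsf{Gap}_S$ | $\mathcal T_{\rm ord}^{?}[S,\{\sigma\}]$ | $\{\sigma\}\subsetneq S$ | SF, SW | |
| $\mathsf{Par}_S$ | $\mathcal T_{\rm par}[S]$ | | SM, SW | |
| $\mathsf{Big}_S$ | $\mathcal T_{\rm bb}[N,S]$ | $S\ne N$ | FW, SW | FM, SF |
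| $\mathsf{Halt}_S$ | $\mathcal T_{\rm halt}^{?}[N,S]$ | $S\ne N$ | SW | SF |
| $\mathsf{Big}^\omega_S$ | $\mathcal T^\beta_{\rm cnt}[S]$ | | FW, SW | |
| $\mathsf{Halt}^\omega_S$ | $\mathcal T^\eta_{\rm cnt}[S]$ | | SW | |

*Table 1. The blocks. The first five are finitely axiomatized, and we call them finite.*

**Proposition 2.** *Every theory spectrally equivalent to a block is decidable. Convexity aside, it fails exactly the statements that Table 1 lists for that block.*

**Assembling.** Take blocks $\mathcal G_1,\dots,\mathcal G_r$ with disjoint symbols, where $r\geq0$, and a possibly empty set $D\subseteq N$. Introduce constants $c,d,p_1,\dots,p_r$ of sort $\langle N\rangle$. Replace each predicate $P$ other than equality by a function $\hat P$ into $\langle N\rangle$. Let $\mathcal Q$ consist of:

- the clauses of each $\mathcal G_j$, with $P(\bar t)$ replaced by $\hat P(\bar t)=c$, with $\bot$ replaced by $c=d$, and with $p_j=c$ added to the body;
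- $p_j=c\wedge p_k=c\to c=d$, for $j\ne k$;
- $c=d\to\hat P(\bar x)=c$, for each $P$;
- $c=d\to\iota(x)=x$, for each copy of $\iota$;
- $c=d\to x=y$, with $x,y$ of sort $\sigma$, for each $\sigma\in D$.

After heads are split, each clause $\chi$ of $\mathcal Q$ has the form $\bar t=\bar t'\to w=w'$, with variables $\bar x$. Following [6], replace it by
$$f_\chi(\bar x,\bar t)=w,\qquad f_\chi(\bar x,\bar t')=w',\tag{2}$$
where $f_\chi$ is new. The resulting equational theory is the *assembly* $\mathcal E(\mathcal G_1,\dots,\mathcal G_r;D)$.

**Proposition 3.** *The assembly is decidable and convex with respect to $N$. It fails exactly the statements listed in Table 1 for some $\mathcal G_j$, together with $\mathrm{SI}(S)$ and $\mathrm{SM}(S)$ for the sets $S$ that meet $D$. If all the blocks are finite, it has finitely many axioms and its satisfiability problem is in NP.*

To realize a profile, we assemble all the blocks whose failures the profile permits. Failures of convexity are added afterwards by disjunctive axioms.

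## 5 Conclusion

Over finitely many sorts, (L1)–(L6) account for every relationship among the seven properties of [21], including those between different sets of sorts. Finite axiomatizability adds only (F1) and (F2), and both have a hypothesis on the full set of sorts. Without those hypotheses, the non-computable behavior of [21] already occurs in finite equational theories with satisfiability in NP.

Unlike [21], we have not tried to minimize signatures. We leave open which profiles occur over empty signatures, and how the laws change when computability of the minimal model function [19] is added as an eighth property.

## A Preliminaries of the Appendix

We use compactness and the downward Löwenheim–Skolem theorem, which makes infinite domains countable and leaves finite ones unchanged.

A *diagram* is a conjunction that contains a variable of every sort, says that distinct variables of one sort have distinct values, and otherwise consists of literals $f(\bar x)=y$, $P(\bar x)$ and $\neg P(\bar x)$. No term $f(\bar x)$ may be given two values.

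Any formula $\varphi$ yields finitely many diagrams: name its subterms, choose an arrangement and truth values for its atoms that make $\varphi$ true, and merge equal variables. In every theory, the spectrum of $\varphi$ is the union of their spectra. A diagram for $\varphi$ can be guessed in polynomial time.

Call $\mathcal T$ *shiny* with respect to $S$ if from $\varphi$ one can compute a finite, possibly empty, set $M(\varphi)$ of finite vectors with $\mathrm{Spec}^S_{\mathcal T}(\varphi)={\uparrow}M(\varphi)$. Pure logic is shiny with respect to all its sorts, since the spectrum of a satisfiable diagram is ${\uparrow}\{\ell\}$, where $\ell_\sigma$ counts its variables of sort $\sigma$.

The arguments for the next lemma are known [4, 19, 11].

**Lemma 1.**

1. *$\mathrm{FW}(S)$ holds iff there is a computable $b$ such that each satisfiable $\varphi$ has a model with at most $b(\varphi)$ elements in each sort of $S$.*
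2. *A theory that is shiny with respect to $S$ has $\mathrm{SM}(S)$ and $\mathrm{SW}(S)$. Hence it has all the properties with respect to $S$, except possibly convexity.*
3. *In a decidable theory with $\mathrm{SW}(S)$, one can decide whether a formula has a model of $S$-size at most a given finite vector.*

*Proof.* 1. Given a witness, let $b(\varphi)$ count the variables of $\mathit{wit}(\varphi)$. Given $b$, conjoin $w=w$ to $\varphi$ for $b(\varphi)$ new variables $w$ of each sort in $S$.

2. Smoothness is clear. Let $\Delta_m$ be the arrangement that declares $m_\sigma$ new variables of each sort $\sigma\in S$ distinct. Put
$$\mathit{wit}(\varphi)=\varphi\wedge\bigvee_{\varepsilon}\ \bigvee_{m\in M(\varphi\wedge\varepsilon)}(\varepsilon\wedge\Delta_m),$$
where $\varepsilon$ ranges over the arrangements of the variables of $\varphi$ with sorts in $S$. The required equivalence follows from the definition of $M$.

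Suppose $\mathcal A$ satisfies $\mathit{wit}(\varphi)\wedge\delta$ through the disjunct $(\varepsilon,m)$. Let $V$ be the set of variables of this conjunction with sorts in $S$, and let $k_\sigma$ count their values of sort $\sigma$. Then $k\ge m$, so $\varphi\wedge\varepsilon$ has a model $\mathcal B$ of $S$-size $k$. Reassign the variables of $V$ that do not occur in $\varphi$ so that $V$ has the same arrangement in $\mathcal B$ as in $\mathcal A$. This is the required model.

3. A model of $S$-size at most $m$ exists iff $\mathit{wit}(\varphi)\wedge\delta$ is satisfiable for some arrangement $\delta$ of the $S$-sorted variables of $\mathit{wit}(\varphi)$ with at most $m_\sigma$ classes of each sort $\sigma$. ∎

**Lemma 2.** *Let $\theta_1,\dots,\theta_k$ be variable-free formulas whose disjunction is $\mathcal T$-valid, and let $X\ne\mathrm{CV}$. Then $\mathcal T$ has $X(S)$ iff every $\mathcal T+\theta_i$ does.*

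*Proof.* We have
$$\mathrm{Spec}_{\mathcal T}(\varphi)=\bigcup_i\mathrm{Spec}_{\mathcal T+\theta_i}(\varphi),\qquad \mathrm{Spec}_{\mathcal T+\theta_i}(\varphi)=\mathrm{Spec}_{\mathcal T}(\varphi\wedge\theta_i).$$
Together with Lemma 1(1), this settles every property but SW.

If $\mathit{wit}$ is a strong witness for $\mathcal T$, then $\varphi\mapsto\mathit{wit}(\varphi\wedge\theta_i)$ is one for $\mathcal T+\theta_i$.

Conversely, given strong witnesses $\mathit{wit}_i$, put $\mathit{wit}(\varphi)=\bigvee_i(\theta_i\wedge\mathit{wit}_i(\varphi))$. The required equivalence is clear. Suppose $\mathcal A$ satisfies $\delta$ and the $i$-th disjunct. Let $\delta'$ be the arrangement in $\mathcal A$ of all $S$-sorted variables of $\mathit{wit}(\varphi)\wedge\delta$. Applying the defining property of $\mathit{wit}_i$ to $\delta'$ gives the required model. ∎

**Lemma 3.** *Extend $\mathcal T$ by a computable family of new functions $f$, possibly into product sorts, each with one axiom $\forall\bar x.\,\theta_f(\bar x,f(\bar x))$. Suppose each $\theta_f$ is a formula of the old signature and $\mathcal T\models\forall\bar x\,\exists y.\,\theta_f(\bar x,y)$. Then the extension is spectrally equivalent to $\mathcal T$. For a finite family, the translations take polynomial time.*

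*Proof.* Every model of $\mathcal T$ expands to the extension, so old formulas keep their spectra.

For a new formula we use Ackermann's reduction [1]. Repeatedly replace an innermost new term $f(\bar t)$ by a fresh variable $y$, componentwise in the case of a product sort, and conjoin $\theta_f(\bar t,y)$. For any two replaced terms $f(\bar t)$ and $f(\bar t')$, conjoin $\bar t=\bar t'\to y=y'$.

A model of the original formula gives a model of the result. A model of the result defines each $f$ consistently on finitely many arguments, and the hypothesis supplies legal values on all others. Neither direction changes the domains. ∎

The last lemma is standard; for its second part, compare [5].

**Lemma 4.** *A Horn theory is convex with respect to all its sorts. If no clause has an equality as its head, it is also smooth with respect to all its sorts.*

*Proof.* Let $\varphi$ be a conjunction of literals. If each $\varphi\wedge x_i\ne y_i$ has a model, then the product of these models satisfies the theory, $\varphi$, and all the disequalities. This proves convexity.

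For smoothness, enlarge the domains of a model $\mathcal A$ arbitrarily and choose a retraction $\pi$ onto the old domains. Evaluate every function and predicate at $\bar b$ as $\mathcal A$ does at $\pi(\bar b)$. Then $\mathcal A$ is a substructure, and $\pi$ is a homomorphism that reflects all predicates other than equality. If the body of a clause holds at $\bar b$, it holds at $\pi(\bar b)$. So the head holds at $\pi(\bar b)$, and hence at $\bar b$. ∎

## B Proof of Theorems 1 and 2

For Theorem 1, only (L5) and (L6) remain.

**(L5).** Let $\varphi$ be satisfiable and let $k\in\mathbb N$. For each $\sigma\in S$ in turn, conjoin the statement that $k$ fresh variables of sort $\sigma$ are distinct. Each step preserves satisfiability by $\mathrm{SI}(\{\sigma\})$. Compactness gives a model of $\varphi$ in which all sorts of $S$ are infinite.

**(L6).** Suppose $\varphi$ entails $\bigvee_{i=1}^k x_i=y_i$ but no proper non-empty subdisjunction, and that $k\ge2$. Then $\varphi\wedge\bigwedge_{i\ge3}x_i\ne y_i$ entails $x_1=y_1\vee x_2=y_2$. This disjunction involves at most two sorts, so one disjunct is entailed. The other can then be dropped from the original disjunction, a contradiction.

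Now let $\mathcal T$ be finitely axiomatized. Only finitely many symbols occur in the axioms and in a given $\varphi$. So we can enumerate the entirely finite models of $\varphi$, as well as the consequences of $\mathcal T$.

**(F1).** Search simultaneously for an entirely finite model of $\varphi$ and for a proof that $\varphi$ is unsatisfiable. By $\mathrm{FM}(N)$, one search succeeds. Apply Lemma 1(1).

**(F2).** Search for a finite set $M$ of finite vectors together with:

- for each $m\in M$, an entirely finite model of $\varphi$ of $S$-size $m$;
- a proof from $\mathcal T$ that $\varphi$ implies $\bigvee_{m\in M}\bigwedge_{\sigma\in S}|\sigma|\ge m_\sigma$.

Any such $M$ satisfies $\mathrm{Spec}^S_{\mathcal T}(\varphi)={\uparrow}M$, by $\mathrm{SM}(S)$.

To see that the search ends, take for $M$ the minimal finite vectors of $\mathrm{Spec}^S_{\mathcal T}(\varphi)$. There are finitely many, by Dickson's lemma. By $\mathrm{SF}(N)$, each is attained by an entirely finite model, and every vector of the spectrum lies above one of them. The required proof then exists by completeness. Thus $\mathcal T$ is shiny with respect to $S$, and Lemma 1(2) applies. ∎

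## C Proof of Proposition 1

In a model of $\mathcal T_{\rm ord}$, every sequence $x,s(x),s^2(x),\dots$ is ordered like $\mathbb N$. So in a model of $\mathit{start}_n$, the predicates $C_q$ hold along the ordinary run of the program on input $n$.

**Item 1.** For $\eta$, this run visits $\mathit{mark}$ iff the $n$-th machine halts. If it does, $\mathit{start}_n$ is unsatisfiable. Otherwise, $\mathbb N$ with exactly the configurations of the run is a model.

**Item 2.** For $\beta$ and $g(n)>0$, the last visit to $\mathit{mark}$ has output $g(n)$. At that moment $t$, axiom (1) makes the values $e(t,s^i(x_0))$, for $i<g(n)$, distinct. For a model, take $W=E=\mathbb N$, let $e(t,x)=x$, and make every $C_q$ true everywhere.

**Item 3.** Let $\psi$ be a diagram, and let $Y$ be its set of variables of sort $W$. The literals of $\psi$ define $s$ partially on $Y$. To each $y$ at which $s$ is undefined, attach a new infinite ray $s(y),s^2(y),\dots$. Call the resulting set $W_0$.

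Let $<_0$ be the transitive closure of the pairs $(x,s(x))$ and the positive order literals of $\psi$. No new element lies below an element of $Y$ or of another ray. Hence every element has finitely many predecessors, and any cycle lies within $Y$.

The first condition on $\psi$ is:

**(a)** $<_0$ is irreflexive.

Under (a), $W_0$ is a model of $\mathcal T_{\rm ord}$. The three tests of a branch exclude each other, so each configuration has at most one successor. Each positive literal $C_q(t,\bar r)$ of $\psi$ therefore starts a single run in $W_0$, which may get stuck. Call the configurations on these runs *reached*. The other conditions are:

**(b)** No negative literal of $\psi$ denies a pair of $<_0$ or a reached configuration.

**(c)** There is no reached configuration $C_{\mathit{mark}}(t,\bar r)$, with output $o$, and $x<_0y<_0o$ such that $\psi$ contains $e(t,x)=w$ and $e(t,y)=w$ for the same variable $w$.

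*The conditions are necessary.* In a model of $\psi$, the assignment on $Y$ extends to a map on $W_0$ that commutes with $s$. This map preserves $<_0$. By induction along runs, it sends reached configurations to true atoms. A violation of (a), (b) or (c) would therefore contradict irreflexivity, $\psi$, or (1), respectively.

*They can be checked in polynomial time.* Condition (a) concerns only $Y$. Conditions (b) and (c) involve only configurations whose clock lies in $Y$. The clock strictly increases, and once it leaves $Y$ it never returns. So it suffices to simulate $|Y|$ steps of each run. These steps use only $Y$ and the first $|Y|$ elements of each ray.

*Each run visits $\mathit{mark}$ finitely often.* Suppose a run visits it twice. In between, it executes all of step 1. At that point $u=s^n(z)$ and $v=s^j(z)$ for some $n,j$. After the initialization in step 2, all registers lie in the sequence $z,s(z),\dots$. From then on the run is an ordinary run on input $n$. It visits $\mathit{mark}$ only at stages $k$ with $\beta(n,k)\ne\beta(n,k+1)$, and there are finitely many of these.

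*The conditions give a model with $E$ finite.* Use $W_0$ and $<_0$, and let the $C_q$ hold exactly of the reached configurations. Call $(t,x)$ *relevant* if some reached $\mathit{mark}$-configuration has clock $t$ and output above $x$. There are finitely many runs, finitely many visits in each, and finitely many predecessors of each output. So finitely many pairs are relevant.

Let $E$ consist of the variables of $\psi$ of sort $E$, together with one new element for each relevant pair at which $\psi$ does not prescribe $e$. Define $e$ as prescribed by $\psi$, send each remaining relevant pair to its own new element, and define $e$ arbitrarily elsewhere.

Then $\psi$ holds by (b), and $\mathcal T^\beta_{\rm run}$ holds by (a) and the construction. Two distinct relevant pairs receive the same value only if $\psi$ prescribes it for both, so (1) holds by (c). ∎

## D Proof of Proposition 2

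### D.1 Spectra before Packing

All the auxiliary theories except $\mathcal T_{\rm par}$ have upward closed spectra, by Lemma 4. Let $\psi$ be a diagram.

**$\mathcal T_{\rm ord}$.** Each of its models expands to one of $\mathcal T_{\rm bb}$ with all $C_q$ empty. So satisfiability is in NP by Proposition 1. A satisfiable $\psi$ has models of exactly the infinite sizes.

**$\mathcal T_{\rm par}$.** In a model of $\psi$, the variables generate a submodel with at most twice as many elements as there are variables. So satisfiability is in NP. Adding pairs exchanged by $\iota$ gives all larger even sizes and all infinite sizes.

**$\mathcal T^\gamma_{\rm cnt}$.** Let $\psi'$ be the conjunction of $\psi$, $b\ne b'$, and the axioms for those pairs $(n,k)$ for which some $a_{n,k,i}$ occurs in $\psi$. If $\psi'$ is unsatisfiable in pure logic, then $\psi$ has no model. Otherwise, let $m_0$ be the least size of a model of $\psi'$ in pure logic. The least size of a model of $\psi$ is then the finite number
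$$\max\bigl(\{m_0\}\cup\{\gamma(n,k):k\in\mathbb N,\ P_n\text{ is a conjunct of }\psi\}\bigr).\tag{3}$$
This is clearly a lower bound. To attain it, take a model of $\psi'$ of that size and make every $P_n$ that is not a conjunct of $\psi$ false. For the remaining $n$, interpret each unmentioned family $(a_{n,k,i})_i$ injectively. In particular, the theory is decidable.

**$\mathcal U^{?}$, for $\mathcal U\in\{\mathcal T_{\rm ord},\mathcal T_{\rm halt}\}$.** The models with $|E|=1$ are just the models of $\mathcal U$, trivially expanded. In them, $W$ is infinite.

For the other models, take fresh variables $w,w'$ of sort $E$. Let $\psi^+$ be the conjunction of $\psi$, $w\ne w'$, and all instances of the guarded clauses at variables of $\psi$. It has polynomial size.

A model of $\psi$ with $|E|\ge2$ gives a model of $\psi^+$. Conversely, take a model of $\psi^+$ in pure logic. At all tuples not named by variables of $\psi$, redefine $h_\chi$ to be $w$ and $h'_\chi$ to be $w'$. This preserves $\psi^+$ and makes every guarded clause true.

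So the part of the spectrum of $\psi$ with $|E|\ge2$ is the spectrum of $\psi^+$ in pure logic. By upward closure, $\psi$ is satisfiable iff $\psi^+$ is. Hence satisfiability is in NP, and a satisfiable $\psi$ has an entirely finite model of computable size.

**The two-sorted theories.** For $\mathcal T_{\rm bb}$, $\mathcal T^?_{\rm ord}$ and $\mathcal T^?_{\rm halt}$, let $m(\psi)$ be the least size of $E$ in a model of a satisfiable $\psi$. We have shown that it is finite. Löwenheim–Skolem and upward closure give
$$(\lambda,\mu)\in\mathrm{Spec}(\psi)\iff\mu\ge m(\psi)\qquad\text{for every infinite }\lambda.\tag{4}$$
For $\mathcal T^?_{\rm ord}$, the number $m(\psi)$ is computable, since the case $|E|=1$ reduces to the decidable theory $\mathcal T_{\rm ord}$.

### D.2 Spectra after Packing

For a vector $\kappa$, write $\kappa^A=\prod_{\sigma\in A}\kappa_\sigma$. If there is no sort $E$, ignore the coordinate $\kappa^B$ below.

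**Lemma 5.** *The packed version of a $\mathcal U$-formula $\psi$ has spectrum $\{\kappa:(\kappa^A,\kappa^B)\in\mathrm{Spec}_{\mathcal U}(\psi)\}$ in $\mathcal U[A,B]$. Conversely, the spectrum of any formula in $\mathcal U[A,B]$ is a finite union of classes*
$$Z(\ell,\psi)=\{\kappa\ge\ell:(\kappa^A,\kappa^B)\in\mathrm{Spec}_{\mathcal U}(\psi)\},$$
*where $\ell$ is a finite vector and $\psi$ is a diagram. The pairs $(\ell,\psi)$ are the outputs of a nondeterministic polynomial-time procedure.*

*Proof.* The first claim follows by transporting structures along bijections.

For the second, pass to a diagram of the formula, naming all components of each function value that occurs. Let $\ell_\sigma$ count its variables of sort $\sigma$. Replace each tuple of variables that occurs in a position of sort $W$ by one variable of sort $W$, and do the same separately for $E$. Include at least one tuple of each kind. Declaring these variables distinct gives $\psi$.

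A model of the diagram yields a model of $\psi$, so its size lies in $Z(\ell,\psi)$.

Conversely, let $\kappa\in Z(\ell,\psi)$. Take domains of sizes $\kappa$ and give the original variables distinct values. Take also a model of $\psi$ of size $(\kappa^A,\kappa^B)$. Matching its variables with the corresponding tuples defines finite partial injections $W\to\langle A\rangle$ and $E\to\langle B\rangle$. These extend to bijections, along which we transport the model. ∎

### D.3 The Entries of Table 1

The arguments below use only spectra and computable translations, so they apply to every theory spectrally equivalent to a block.

By D.1 and Lemma 5, all blocks are decidable and have $\mathrm{SI}(N)$. All but $\mathsf{Par}_S$ have $\mathrm{SM}(N)$. For the other positive claims, we consider each $Z=Z(\ell,\psi)$ with $\psi$ satisfiable.

**Sets $R\not\supseteq S$.** Raising the finite coordinates outside $R$ to $\aleph_0$ keeps a vector in $Z$, and it makes $\kappa^S$ and $\kappa^N$ infinite. Hence the projection of $Z$ to $R$ is ${\uparrow}\{\ell|_R\}$. The one exception is $\mathsf{Gap}_S$ with $\sigma\in R$, where (4) adds the computable bound $\kappa_\sigma\ge m(\psi)$. So every block is shiny with respect to $R$, and Lemma 1(2) applies.

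By (L1) and (L2), the following facts determine all remaining entries.

**$\mathsf{Inf}_S$.** It has models, and $\kappa^S$ is infinite in all of them. So $\mathrm{FM}(S)$ fails.

**$\mathsf{Gap}_S$.** By D.1, a large enough constant vector, computable from $(\ell,\psi)$, lies in $Z$. This gives $\mathrm{FW}(N)$ by Lemma 1(1). Since $|S|\ge2$, there is a model with $\kappa_\sigma=1$. In every such model $\kappa^S$ is infinite, so $\mathrm{SF}(S)$ fails.

**$\mathsf{Par}_S$.** A large enough even constant vector, again computable, lies in $Z$. This gives $\mathrm{FW}(N)$. Replacing the infinite coordinates of a vector of $Z$ by a large even number keeps it in $Z$, which gives $\mathrm{SF}(N)$. The $S$-size $(2,\dots,2)$ occurs and $(3,\dots,3)$ does not, so $\mathrm{SM}(S)$ fails. By (L4), so does $\mathrm{SW}(S)$.

**$\mathsf{Big}_S$ and $\mathsf{Halt}_S$.** Let $S\subseteq R\ne N$ and $\kappa\in Z$. Set the coordinates outside $R$ to $\aleph_0$. Replace the infinite coordinates in $R$ by a finite number exceeding $m(\psi)$ and all entries of $\ell$. Then $\kappa^N$ is infinite, and $\kappa^S\ge m(\psi)$ still holds. By (4) the new vector lies in $Z$, so $\mathrm{SF}(R)$ holds.

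In $\mathsf{Big}_S$, the product $\kappa^N$ is always infinite, so $\mathrm{FM}(N)$ fails. The satisfiable formula $\mathit{start}_n$ forces $\kappa^S\ge\varsigma(n)$, so $\mathrm{FW}(S)$ fails by Lemma 1(1).

The block $\mathsf{Halt}_S$ has $\mathrm{FW}(N)$ for the same reason as $\mathsf{Gap}_S$. Since $S\neq N$, it has models with $\kappa^S=1$. All of these have $\kappa^N$ infinite, so $\mathrm{SF}(N)$ fails. Moreover, $\mathit{start}_n$ has a model with $\kappa^S=1$ iff the $n$-th machine does not halt. So $\mathrm{SW}(S)$ fails by Lemma 1(3).

**$\mathsf{Big}^\omega_S$ and $\mathsf{Halt}^\omega_S$.** By (3), infinite coordinates can be replaced by large finite ones. This gives $\mathrm{SF}(N)$.

In $\mathsf{Big}^\omega_S$, the satisfiable formula $P_n$ forces $\kappa^S\ge\varsigma(n)$, so $\mathrm{FW}(S)$ fails.

In $\mathsf{Halt}^\omega_S$, the number (3) is at most $\max(m_0,3)$, so $\mathrm{FW}(N)$ holds. The formula $P_n$ has a model of $S$-size at most $(2,1,\dots,1)$ iff the $n$-th machine does not halt. So $\mathrm{SW}(S)$ fails by Lemma 1(3). ∎

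## E Proof of Proposition 3

Write $\mathcal E$ for the assembly. It is convex by Lemma 4.

The equations (2) imply the clause $\chi$. They say exactly that, for all $\bar x$ and $\bar y$, the value $a=f_\chi(\bar x,\bar y)$ satisfies
$$(\bar y=\bar t\to a=w)\wedge(\bar y=\bar t'\to a=w').$$
If $\chi$ holds, such a value always exists. By Lemma 3, $\mathcal E+\theta$ is spectrally equivalent to $\mathcal Q+\theta$ for every variable-free formula $\theta$ of $\mathcal Q$.

We apply Lemma 2 to the following exhaustive cases.

**Case $c\ne d\wedge p_j=c$.** Here the axioms say that $p_k\ne c$ for $k\ne j$, and that reading $P(\bar x)$ as $\hat P(\bar x)=c$ gives a model of $\mathcal G_j$.

No block has a model in which all sorts are singletons, so $\langle N\rangle$ has at least two elements in every model of $\mathcal G_j$. Starting from $\mathcal G_j$, we may therefore use Lemma 3 to add $c$, and then to add:

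- $d\ne c$, $p_j=c$, and $p_k\ne c$ for $k\neq j$;
- the functions $\hat P$ of $\mathcal G_j$, subject to $\hat P(\bar x)=c\leftrightarrow P(\bar x)$;
- all other function symbols, without constraints.

The predicates $P$ now have quantifier-free definitions and can be deleted. So this case is spectrally equivalent to $\mathcal G_j$, and Proposition 2 gives its failures.

**Case $c\ne d\wedge\bigwedge_jp_j\ne c$.** Every clause of $\mathcal Q$ has a false body. This case is pure logic with one variable-free axiom, so it is shiny with respect to $N$.

**Case $c=d$.** Here each $\hat P$ is constantly $c$, each $\iota$ is the identity, and each sort in $D$ is a singleton. These conditions make the head of every clause of $\mathcal Q$ true. By Lemma 3, this case is spectrally equivalent to the theory over the empty signature that says the sorts of $D$ are singletons.

It is therefore decidable, it is shiny with respect to sets disjoint from $D$, and it fails SI and SM with respect to sets that meet $D$. It also has $\mathrm{SW}(S)$ for every $S$. To see this, take a strong witness with respect to $S\setminus D$, or the identity if that set is empty, and conjoin $w=w$ for one variable of each sort in $S\cap D$. By (L2), it has FW, SF and FM everywhere.

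Lemma 2 now gives the stated failures. Each case is decidable, so $\mathcal E$ is decidable.

If all blocks are finite, then so is the axiomatization. To test satisfiability, guess a case and apply the fixed number of polynomial translations above. The result is a formula of pure equality logic, of pure logic, or of a block. For a block, guess $(\ell,\psi)$ as in Lemma 5 and use the NP procedure of D.1 or Proposition 1. ∎

## F Proof of Theorem 3

Necessity follows from Theorems 1 and 2 and Lemma 4. For sufficiency, let $\Pi$ obey the relevant laws.

### F.1 The Six Properties Other than Convexity

Let $D=\{\sigma:\mathrm{SI}(\{\sigma\})\notin\Pi\}$. Call a block *permitted* if none of its failures in Table 1 belongs to $\Pi$. For item 2, we permit only finite blocks. Let $\mathcal E$ be the assembly of all permitted blocks, with this $D$.

By Proposition 3, (L1) and (L2), every statement in $\Pi$ is true of $\mathcal E$. We check that every statement outside $\Pi$, other than convexity, fails in $\mathcal E$. We use (L1) and (L2) without further mention.

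1. Suppose $\mathrm{FM}(S)\notin\Pi$. Then $\mathsf{Inf}_S$ is permitted, so FM, SF, FW and SW all fail at $S$.
2. Suppose $\mathrm{SF}(S)\notin\Pi$ and $\mathrm{FM}(S)\in\Pi$. Then $|S|\ge2$ by (L3), and $\mathsf{Gap}_S$ is permitted. So SF and SW fail at $S$.
3. Suppose $\mathrm{FW}(S)\notin\Pi$ and $\mathrm{FM}(S)\in\Pi$. For item 1, $\mathsf{Big}^\omega_S$ is permitted. For item 2, (F1) gives $\mathrm{FM}(N)\notin\Pi$. Hence $S\ne N$, and $\mathsf{Big}_S$ is permitted.
4. Suppose $\mathrm{SW}(S)\notin\Pi$ and $\mathrm{SF}(S)\in\Pi$. If $\mathrm{SM}(S)\notin\Pi$, then $\mathsf{Par}_S$ is permitted. Otherwise, for item 1, $\mathsf{Halt}^\omega_S$ is permitted. For item 2, (F2) gives $\mathrm{SF}(N)\notin\Pi$. Hence $S\ne N$, and $\mathsf{Halt}_S$ is permitted.
5. Suppose $\mathrm{SI}(S)\notin\Pi$. Then $S$ meets $D$ by (L5), so SI and SM fail at $S$.
6. Suppose $\mathrm{SM}(S)\notin\Pi$ and $\mathrm{SI}(S)\in\Pi$. Then $\mathrm{SW}(S)\notin\Pi$ by (L4), so $\mathsf{Par}_S$ is permitted.

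If $\mathrm{CV}(N)\in\Pi$, then $\mathcal E$ has profile $\Pi$, and we are done. This also proves item 3.

### F.2 Convexity

Call a pair $\rho=(\sigma,\tau)$ *bad* if $\mathrm{CV}(\{\sigma,\tau\})\notin\Pi$, where $\sigma=\tau$ is allowed. By (L1) and (L6), $\mathrm{CV}(S)\in\Pi$ iff $S$ contains no bad pair.

Add a nullary predicate $K$ to the signature of $\mathcal E$. For each bad pair $\rho=(\sigma,\tau)$, add a nullary predicate $K_\rho$, constants $a_\rho,a'_\rho$ of sort $\sigma$, and constants $b_\rho,b'_\rho$ of sort $\tau$. Let $\mathcal T$ have these universal axioms:

- at most one of the new predicates holds;
- $K$ implies each equation of $\mathcal E$;
- $K_\rho$ implies $f(\bar x)=f(\bar y)$, for every function symbol $f$;
- $K_\rho$ implies $a_\rho=a'_\rho\vee b_\rho=b'_\rho$.

This axiomatization is computable, and it is finite if that of $\mathcal E$ is.

*The other properties are unchanged.* We apply Lemma 2. For each case $\theta$ of Appendix E, the theory $\mathcal T+(K\wedge\theta)$ differs from $\mathcal E+\theta$ only by unconstrained constants and by predicates with fixed truth values. The two are spectrally equivalent, so the analysis in Appendix E applies.

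If no new predicate holds, we have pure logic. If $K_\rho$ holds, conjoin the disjunction for $\rho$, and replace each non-variable term by a variable that depends only on its outermost symbol. After the new predicates are evaluated, this gives a formula of pure equality logic with the same spectrum.

These additional cases are thus shiny with respect to $N$, and satisfiability in them is in NP. They add no failures, and they preserve decidability and the NP bound.

*Convexity fails if $S$ contains a bad pair $\rho$.* The conjunction
$$K_\rho\wedge x=a_\rho\wedge x'=a'_\rho\wedge y=b_\rho\wedge y'=b'_\rho$$
entails $x=x'\vee y=y'$, but it entails neither disjunct.

*Convexity holds otherwise.* Let $\varphi$ be a satisfiable conjunction of literals.

If $K$ is a conjunct, we are reasoning in a Horn theory, and Lemma 4 applies.

If no new predicate occurs positively, any interpretation satisfying $\varphi$ becomes a $\mathcal T$-interpretation once all new predicates are made false. So $\varphi$ entails the same disjunctions of equalities as in pure logic, which is convex.

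Finally, suppose $K_\rho$ is a conjunct, with $\rho=(\sigma,\tau)$. After the replacement of terms above, $\varphi$ splits into independent conjunctions of equalities and disequalities, one for each sort. By symmetry, assume $\tau\notin S$.

If $\sigma\notin S$ too, the disjunction for $\rho$ imposes nothing on the sorts in $S$. If $\sigma\in S$, it imposes nothing on them when the $\tau$-part of $\varphi$ is consistent with $b_\rho=b'_\rho$, and it imposes $a_\rho=a'_\rho$ otherwise. In each case, the possible arrangements on the sorts of $S$ are those of a conjunction of literals in pure logic. Convexity follows. ∎

## G Proof of Theorem 4 and the Corollaries

**Theorem 4.** Replacing $g$ by $g+\varsigma$, we may assume $g\ge\varsigma$. Assemble the blocks $\mathsf{Big}_{\{\sigma\}}$ for all $\sigma\in N$, with $D=\emptyset$. Items 1–3 follow from Proposition 3.

For item 4, let $j$ be the index of $\mathsf{Big}_{\{\sigma\}}$. Conjoin $c\ne d\wedge p_j=c$ with the packed formula $\mathit{start}_n$, writing its atom $C_{q_0}(\dots)$ as $\hat C_{q_0}(\dots)=c$. This formula has $O(n)$ symbols. By Proposition 1(2), Lemma 5 and the first case of Appendix E, it is satisfiable and forces at least $g(n)$ elements of sort $\sigma$.

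For the converse, the halting problem decides whether a computable set of first-order sentences is consistent. Use it to find the least $b$ for which the axioms, the existential closure of $\varphi$, and $\bigwedge_{\sigma\in S}|\sigma|\le b$ are jointly consistent. Such a $b$ exists by $\mathrm{FM}(S)$. ∎

**Corollary 1.** Take $D=\emptyset$. If $X=\mathrm{SM}$, assemble the blocks $\mathsf{Par}_S$ for all $S\notin\mathcal F$. Otherwise, assemble the blocks $\mathsf{Inf}_S$ for all $S\notin\mathcal F$. Proposition 3 gives the claim. ∎

**Corollary 2.** When $S=N$, lines 3 and 5 violate (F2), and the other listed lines violate (F1). In all remaining cases, extend the line to a set $\Pi$ as follows.

- Give CV and SI, on every set, the values they have in the line.
- For $X\in\{\mathrm{FW},\mathrm{SW},\mathrm{FM},\mathrm{SF}\}$, include $X(R)$ iff either $R\not\supseteq S$, or $R=S$ and the line has $X$.
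- Include $\mathrm{SM}(R)$ iff either the line has SM, or it has SI and $R\not\supseteq S$.

Laws (L1), (L5) and (L6) hold by construction, and (L3) holds because $|S|\ge2$. Laws (L2) and (L4) hold at $S$ because the line obeys them, and elsewhere by construction.

If $S\ne N$, the hypotheses of (F1) and (F2) are false. If $S=N$, then SW holds on every proper subset, and the unlisted lines obey both laws at $N$. Theorem 3(2) now gives the required theory. ∎
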